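\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\def \w {\mathbf{w}}
\def \x {\mathbf{x}}
\def \W {\mathcal{W}}
\def \A {\mathcal{S}}
\def \eps {\varepsilon}

\title{A Short Proof of Small-loss Adaptive Regret\\ for Convex and Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adaptive regret of convex and smooth functions. Zhang, Liu and Zhou (2019) proved that an online learner can attain $O(\sqrt{L_r^s \log L_1^s \cdot \log L_r^s})$ regret on every interval $[r,s]$, where $L_r^s$ is the loss of the comparator on that interval. We give a short and self-contained proof by constructing a simpler learner. It runs logarithmically many copies of gradient descent with constant step sizes, never restarts them, and mixes them with multiplicative weights that cannot fall below their initial values. The analysis needs no covering intervals and no external regret bound. It recovers the original guarantee with its explicit constants, and sharpens it to $O(\sqrt{L_r^s \log L_1^s})$.
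\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks a point $\w_t$ from a convex set $\W$ in round $t$, and then pays $f_t(\w_t)$ for a convex function $f_t$ chosen by the environment \citep{Zin03}. When the environment changes, no single point is a good benchmark for all $T$ rounds. Adaptive regret \citep{HS09,DGS15} therefore asks that
\[
\sum_{t=r}^s f_t(\w_t)-L_r^s, \qquad \text{where } L_r^s=\sum_{t=r}^s f_t(\w),
\]
be small for all intervals $[r,s]\subseteq[T]$ and all comparators $\w\in\W$ at once. We suppress the dependence of $L_r^s$ on $\w$ throughout.

For smooth and nonnegative functions, the main theorem of \citet[Theorem 4]{ZLZ19} shows that this quantity can be made $O(\sqrt{L_r^s\log L_1^s\cdot\log L_r^s})$, without knowing $T$ or the loss of the comparator. As in their paper, the $O(\cdot)$ notation omits additive logarithmic terms, which appear in full in our formal statements. Their proof, like the later proofs known to us, has to analyze three components.
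\begin{itemize}
\item Experts are restarted on a geometric family of intervals whose endpoints depend on the data. One has to count these endpoints, cover $[r,s]$ by members of the family, and add up the pieces.
\item Each expert tunes its own step size.
\item A self-tuning algorithm for sleeping experts combines them, and comes with its own potential analysis.
\end{itemize}

We avoid all three by postponing the tuning to the last step of the proof. For a \emph{fixed} $\eps$, gradient descent satisfies an inequality of the form
\[
(1-\eps)\times\text{own loss}\ \le\ \text{loss of the benchmark}+\frac{\text{overhead}}{\eps}
\]
on every interval, because its distance to the comparator is always bounded. A multiplicative weight satisfies an inequality of the same form, provided that it is bounded from below and from above. We enforce the lower bound with a floor. The upper bound is the key observation: the floor adds weight only when an expert suffers loss, so the total weight is $O(1+L_1^s)$ however many rounds have passed. Chaining the two inequalities and choosing $\eps$ gives $O(\sqrt{L_r^s\log L_1^s})$ regret.

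Our learner differs from the SACS algorithm of \citet{ZLZ19}, and we make no claim about SACS itself. We prove that its guarantee is attained under the same conditions, with the same feedback and the same order of computation.

\section{Related Work}
Restarting experts on a sparse family of intervals goes back to \citet{HS09} and \citet{DGS15}. Within this framework, \citet{Jun17} obtain $O(\sqrt{(s-r)\log s})$ regret for convex functions, and $O(\log s\sqrt{L_r^s})$ regret under smoothness. \citet{ZLZ19} combine scale-free gradient descent with AdaNormalHedge \citep{LS15}. Their Theorem 3 gives $O(\sqrt{L_r^s\log s\cdot\log(s-r)})$ regret, and they ask whether the factor $\log(s-r)$ can be dropped. Their Theorem 4 uses problem-dependent intervals to reach the bound quoted above.

Later studies keep the covering intervals. \citet{Cut20} and \citet{JEQZ26} bound the regret on an interval in terms of squared gradient norms, up to logarithmic factors, and allow the comparator to move. \citet{ZXZZ25} attain the smaller of the rate of \citet{ZLZ19} and $O(\sqrt{(s-r)\log T})$, with one gradient and one projection per round. \citet{XWZZ26} add a gradient-variation bound. The last two works retain the product of two logarithms in their small-loss bounds. We do not pursue the additional properties of these methods.

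The closest work without restarts is that of \citet{ZJYY22}, which builds on \citet{DM19}. It also runs gradient descent with a grid of constant step sizes, but merges the copies through a chain of discounted normal predictors, and its bound depends on the length of the interval and on $T$. For prediction with expert advice, \citet{CLW21} obtain interval guarantees from mirror descent with several learning rates on a truncated simplex.

The ingredients of our learner are classical. That a constant step size controls the regret on every interval is noted by \citet{HS09}, and Lemma~\ref{lem:ogd} is the calculation of \citet{SST10} started from an arbitrary round. Without the floor, our weights are those of ML-Prod \citep{GSE14}, the multi-rate version of Prod \citep{CMS07}, and inequality (\ref{eqn:bm}) is the one used by \citet{BM07}. Sharing one rate between an expert and its weight is an idea of MetaGrad \citep{EK16}. Keeping weights away from zero is the standard way to track a changing expert \citep{LW94,HW01}, and on a logarithmic scale our update is the CUSUM recursion of \citet{Page54}. Creating experts according to the learner's own loss appears in \citet{ZXZZ25}. Our contribution is to combine these ideas so that the cost of the floor is charged to the experts' losses (Lemma~\ref{lem:total}), which takes the place of problem-dependent intervals.

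\section{Main Results}
We begin with the guarantee of a single expert, then describe the learner and its regret, and finally compare the result with the original bounds.

\subsection{Gradient Descent with a Constant Step Size}
The setting is that of \citet{ZLZ19}.
\begin{ass}\label{ass:1}
The set $\W$ is closed and convex, with Euclidean diameter at most $D$.
\end{ass}
\begin{ass}\label{ass:2}
Every $f_t$ is convex, nonnegative and $H$-smooth, where $H>0$.
\end{ass}
\begin{ass}\label{ass:3}
Every $f_t$ maps $\W$ into $[0,1]$.
\end{ass}
In their analysis and in ours, smoothness enters only through the self-bounding inequality \citep{SST10}
\begin{equation}\label{eqn:self}
\|\nabla f_t(\x)\|^2\le 4Hf_t(\x),\qquad \x\in\W.
\end{equation}
It follows from $0\le f_t(\x-\nabla f_t(\x)/H)\le f_t(\x)-\|\nabla f_t(\x)\|^2/(2H)$.\footnote{The gradient step may leave $\W$, so nonnegativity and smoothness are both understood to hold beyond $\W$, as \citet{ZXZZ25} make explicit. The original theorem needs this reading too: linear losses on a simplex with $2^T$ vertices have constant gradients on $\W$, yet can force regret linear in $T$.} We keep the looser constant $4$, so that our results cover every sequence of functions to which the original analysis applies.

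Let $\Pi_\W$ denote the Euclidean projection onto $\W$.
\begin{lemma}\label{lem:ogd}
Let $\eps\in(0,1)$, let $\x_r\in\W$ be arbitrary, and set
\begin{equation}\label{eqn:ogd}
\x_{t+1}=\Pi_\W\Big[\x_t-\frac{\eps}{2H}\nabla f_t(\x_t)\Big]
\end{equation}
for $t\in[r,s]$. Under Assumptions~\ref{ass:1} and \ref{ass:2}, for every $\w\in\W$,
\[
(1-\eps)\sum_{t=r}^s f_t(\x_t)\le L_r^s+\frac{HD^2}{\eps}.
\]
\end{lemma}
\noindent\textbf{Remark:} Since $\x_r$ is arbitrary, one run of (\ref{eqn:ogd}) obeys this bound on all of its subintervals. Hence there is no need to restart it.

\subsection{A Strongly Adaptive Algorithm without Restarts}
\subsubsection{The Procedure}
For each integer $k\ge2$, expert $k$ runs (\ref{eqn:ogd}) with $\eps_k=2^{-k}$. We denote its prediction by $\w_{t,k}$, and write
\[
\ell_t=f_t(\w_t),\qquad \ell_{t,k}=f_t(\w_{t,k}).
\]
A small rate is not needed until the learner has lost enough, so the set of active experts in round $t$ is
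\begin{equation}\label{eqn:active}
\A_t=\Big\{k\ge2:\ 2^{k-2}\le 1+\sum_{u<t}\ell_u\Big\}.
\end{equation}
This set is finite, contains $k=2$, and never shrinks. Expert $k$ has a weight $q_{t,k}$, which starts at $q_{1,k}=\eps_k$ and stays unchanged while the expert is inactive. The learner plays
\begin{equation}\label{eqn:play}
\w_t=\frac{\sum_{k\in\A_t}\eps_kq_{t,k}\w_{t,k}}{\sum_{k\in\A_t}\eps_kq_{t,k}},
\end{equation}
and updates the weights of active experts by
\begin{equation}\label{eqn:weight}
q_{t+1,k}=\max\Big\{\eps_k,\ q_{t,k}\big(1+\eps_k(\ell_t-\ell_{t,k})\big)\Big\}.
\end{equation}
Algorithm~\ref{alg:main} lists the steps.

\begin{algorithm}[ht]
\caption{Gradient descent experts with floored weights}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE Give each new member $k$ of $\A_t$ an arbitrary $\w_{t,k}\in\W$ and the weight $q_{t,k}=\eps_k$
\STATE Play $\w_t$ from (\ref{eqn:play}) and observe $f_t$
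\STATE For each $k\in\A_t$, compute $\w_{t+1,k}$ by (\ref{eqn:ogd}) with $\eps=\eps_k$, and $q_{t+1,k}$ by (\ref{eqn:weight})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Guarantees}
We first show that the floor cannot make the weights large unless every comparator has a large loss.
\begin{lemma}\label{lem:total}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, for every $s\in[T]$ and $\w\in\W$,
\[
\sum_{k\ge2}q_{s+1,k}\le Q_s:=\frac12+\frac23HD^2+\frac19L_1^s.
\]
\end{lemma}
A weight that is at least $\eps_k$ in round $r$ and at most $Q_s$ after round $s$ has not grown much in between. This gives a bound on the meta-regret with the same form as Lemma~\ref{lem:ogd}.
\begin{lemma}\label{lem:meta}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, for every $[r,s]\subseteq[T]$, $k\in\A_r$ and $\w\in\W$,
\[
(1-\eps_k)\sum_{t=r}^s\ell_t\le\sum_{t=r}^s\ell_{t,k}+\frac{\ln(Q_s/\eps_k)}{\eps_k}.
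\]
\end{lemma}
Chaining Lemmas~\ref{lem:ogd} and \ref{lem:meta} for one well-chosen $k$ yields the main result.
\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, for every $[r,s]\subseteq[T]$ and $\w\in\W$, Algorithm~\ref{alg:main} guarantees
\[
\sum_{t=r}^s\big[f_t(\w_t)-f_t(\w)\big]\le 8\Gamma+4\sqrt{\Gamma L_r^s},
\]
where
\[
\Gamma=2HD^2+\ln\big(2+L_1^s\big)+\ln\big(2+\sqrt{L_r^s}\big).
\]
\end{thm}
\noindent\textbf{Remark:} First, since $L_r^s\le L_1^s$, the bound is $O(\sqrt{L_r^s\log L_1^s})$. It removes the second logarithm that \citet{ZLZ19} asked about, as well as the $\log\log s$ term that they treat as a constant. In the worst case it is $O(\sqrt{(s-r+1)\log s})$. Second, the algorithm does not use $T$. Each active expert costs one function value, one gradient and one projection per round, as in SACS. By (\ref{eqn:active}) there are at most $1+\log_2t$ of them in round $t$, and by Theorem~\ref{thm:main} applied to $[1,t]$ their number is also $O(\log(2+HD^2+L_1^t))$.

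\subsection{Comparison with the Original Bounds}
Theorem~\ref{thm:main} also implies the original bounds with their constants. To state them, fix $\delta>0$ and define
\[
U(c,v)=v\Big(\frac32c+18HD^2+2D\sqrt{2\delta}\Big)+\sqrt{v\,(8c+16HD^2)\,L_r^s}.
\]
\begin{cor}\label{cor:orig}
In the setting of Theorem~\ref{thm:main}, the regret on $[r,s]$ against $\w$ is at most each of the following.
\begin{enumerate}
\item[(i)] $2(C+1)+\frac32\tilde c+U(\tilde c,\tilde v)$ for every $C>0$, where
\[
\tilde c=3\ln\Big(1+\frac4CL_1^s\Big)+3\ln\frac{5+3\ln(1+s)}2,\qquad
\tilde v=\Big\lceil\log_2\Big(2+\frac4CL_r^s\Big)\Big\rceil.
\]
\item[(ii)] $U\big(3\ln(4s^2),\lceil\log_2(s-r+2)\rceil\big)$.
\end{enumerate}
\end{cor}
\noindent\textbf{Remark:} Parts (i) and (ii) are the bounds in Theorems 4 and 3 of \citet{ZLZ19}, respectively. Their Theorem 4 requires a threshold $C\ge20HD^2+2D\sqrt{2\delta}$, and so uses a known bound on $H$, as Algorithm~\ref{alg:main} does. Their Theorem 3 does not. Appendix~\ref{app:H} shows that a small change of step size keeps all our bounds with no knowledge of either $H$ or $D$.

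\section{Analysis}
This section contains the whole proof of Theorem~\ref{thm:main}. The comparison of constants in Corollary~\ref{cor:orig} is carried out in Appendix~\ref{app:cor}.

\subsection{Proof of Lemma~\ref{lem:ogd}}
Let $d_t=\|\x_t-\w\|^2$. Projection does not increase the distance to $\w$, so
\[
d_{t+1}\le d_t-\frac{\eps}{H}\langle\nabla f_t(\x_t),\x_t-\w\rangle+\frac{\eps^2}{4H^2}\|\nabla f_t(\x_t)\|^2
\le d_t-\frac{\eps}{H}\big(f_t(\x_t)-f_t(\w)\big)+\frac{\eps^2}{H}f_t(\x_t),
\]
where the second step uses convexity and (\ref{eqn:self}). Equivalently,
\begin{equation}\label{eqn:step}
(1-\eps)f_t(\x_t)-f_t(\w)\le\frac{H}{\eps}(d_t-d_{t+1}).
\end{equation}
Sum over $t\in[r,s]$ and use $d_r\le D^2$. \qed

\subsection{Proof of Lemma~\ref{lem:total}}
For $k\in\A_t$, the bounds $q_{t,k}\ge\eps_k$ and $\ell_t\ge0$ show that the second entry of the maximum in (\ref{eqn:weight}) is at least $\eps_k-\eps_k^2\ell_{t,k}$. Thus the floor adds at most $\eps_k^2\ell_{t,k}$:
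\[
q_{t+1,k}\le q_{t,k}+\eps_kq_{t,k}(\ell_t-\ell_{t,k})+\eps_k^2\ell_{t,k}.
\]
By (\ref{eqn:play}) and Jensen's inequality, $\sum_{k\in\A_t}\eps_kq_{t,k}(\ell_t-\ell_{t,k})\le0$. So the total weight grows by at most $\sum_{k\in\A_t}\eps_k^2\ell_{t,k}$ in round $t$. By Lemma~\ref{lem:ogd} and $\eps_k\le\frac14$, expert $k$ loses at most $\frac43(L_1^s+HD^2/\eps_k)$ over its active rounds in $[1,s]$. Since $\sum_{k\ge2}\eps_k=\frac12$ and $\sum_{k\ge2}\eps_k^2=\frac1{12}$,
\[
\sum_{k\ge2}q_{s+1,k}\le\frac12+\frac43\sum_{k\ge2}\big(\eps_k^2L_1^s+\eps_kHD^2\big)=Q_s. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:meta}}
Write $\eps=\eps_k$. For $a,b\in[0,1]$,
\begin{equation}\label{eqn:bm}
1+\eps(a-b)\ge(1+\eps a)(1-\eps b)\ge(1-\eps)^{b-(1-\eps)a}.
\end{equation}
The second step is Bernoulli's inequality $1+px\ge(1+x)^p$, valid for $p\in[0,1]$ and $x>-1$, with $(p,x)=\big((1-\eps)a,\frac{\eps}{1-\eps}\big)$ and with $(p,x)=(b,-\eps)$. Let $X=\sum_{t=r}^s[(1-\eps)\ell_t-\ell_{t,k}]$. By Lemma~\ref{lem:total}, (\ref{eqn:weight}) and (\ref{eqn:bm}),
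\[
Q_s\ge q_{s+1,k}\ge q_{r,k}\prod_{t=r}^s\big(1+\eps(\ell_t-\ell_{t,k})\big)\ge\eps(1-\eps)^{-X}.
\]
Take logarithms. Since $-\ln(1-\eps)\ge\eps$ and $Q_s\ge\eps$, we get $X\le\ln(Q_s/\eps)/\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Write $L=L_r^s$, and let $n=2^k=1/\eps_k$ be the power of two with
\begin{equation}\label{eqn:n}
2+\sqrt{L/\Gamma}<n\le4+2\sqrt{L/\Gamma}.
\end{equation}
Then $k\ge2$. The rounds of $[r,s]$ in which expert $k$ is inactive, if there are any, come first. If $t$ is the last of them, then by (\ref{eqn:active}) they cost the learner at most $1+\sum_{u<t}\ell_u<n/4$ in total. On the remaining rounds, multiply the inequality of Lemma~\ref{lem:meta} by $1-\eps_k$ and apply Lemma~\ref{lem:ogd}. Since $(1-\eps_k)^2\ge1-2/n$, the two parts together give
\begin{equation}\label{eqn:chain}
\Big(1-\frac2n\Big)\sum_{t=r}^s\ell_t\le L+n\Big(HD^2+\ln(nQ_s)+\frac14\Big).
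\end{equation}
The last bracket is at most $\Gamma$. Indeed, $n\le2(2+\sqrt L)$ because $\Gamma\ge1$, and $Q_s\le\frac13(1+HD^2)(2+L_1^s)$, while $\ln(1+HD^2)\le HD^2$ and $\ln\frac23\le-\frac14$. Rearranging (\ref{eqn:chain}), and using $n\ge4$ and then (\ref{eqn:n}), we conclude that
\[
\sum_{t=r}^s\ell_t-L\le\frac{2L+n^2\Gamma}{n-2}\le\frac{2L}{n-2}+(n+4)\Gamma\le8\Gamma+4\sqrt{\Gamma L}. \tag*{\qedsymbol}
\]

\section{Conclusion and Future Work}
The small-loss adaptive regret of \citet{ZLZ19} follows from two fixed-rate inequalities and a bound on the weight added by a floor. A single expert serves the whole interval $[r,s]$, so there are no pieces to add up, and the logarithmic factor that counted them disappears.

Like SACS, our learner queries one gradient for each active expert. It would be interesting to know whether an equally short argument gives the same bound with one gradient per round, or gives the gradient-variation guarantee of \citet{XWZZ26}.

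\begin{thebibliography}{99}
\small
\bibitem[Blum and Mansour(2007)]{BM07} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 8:1307--1324, 2007.
\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.
\bibitem[Chen et~al.(2021)]{CLW21} L.~Chen, H.~Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.
\bibitem[Cutkosky(2020)]{Cut20} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In \emph{ICML}, 2020.
\bibitem[Daniely and Mansour(2019)]{DM19} A.~Daniely and Y.~Mansour. Competitive ratio vs regret minimization: Achieving the best of both worlds. In \emph{ALT}, 2019.
\bibitem[Daniely et~al.(2015)]{DGS15} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.
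\bibitem[Gaillard et~al.(2014)]{GSE14} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.
\bibitem[Hazan and Seshadhri(2009)]{HS09} E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. In \emph{ICML}, 2009. Earlier version in ECCC, 2007.
\bibitem[Herbster and Warmuth(2001)]{HW01} M.~Herbster and M.~K. Warmuth. Tracking the best linear predictor. \emph{JMLR}, 1:281--309, 2001.
\bibitem[Jacobsen et~al.(2026)]{JEQZ26} A.~Jacobsen, E.~Esposito, H.~Qiu, and M.~Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
\bibitem[Jun et~al.(2017)]{Jun17} K.-S. Jun, F.~Orabona, S.~Wright, and R.~Willett. Online learning for changing environments using coin betting. \emph{Electronic Journal of Statistics}, 11(2), 2017.
\bibitem[Littlestone and Warmuth(1994)]{LW94} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2):212--261, 1994.
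\bibitem[Luo and Schapire(2015)]{LS15} H.~Luo and R.~E. Schapire. Achieving all with no parameters: AdaNormalHedge. In \emph{COLT}, 2015.
\bibitem[Page(1954)]{Page54} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.
\bibitem[Srebro et~al.(2010)]{SST10} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.
\bibitem[van Erven and Koolen(2016)]{EK16} T.~van Erven and W.~M. Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NIPS}, 2016.
\bibitem[Xie et~al.(2026)]{XWZZ26} Y.-F. Xie, S.~Wang, P.~Zhao, and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
\bibitem[Zhang et~al.(2019)]{ZLZ19} L.~Zhang, T.-Y. Liu, and Z.-H. Zhou. Adaptive regret of convex and smooth functions. In \emph{ICML}, 2019. Theorem numbers refer to arXiv:1904.11681.
\bibitem[Zhang et~al.(2022)]{ZJYY22} L.~Zhang, W.~Jiang, J.~Yi, and T.~Yang. Smoothed online convex optimization based on discounted-normal-predictor. arXiv:2205.00741, 2022.
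\bibitem[Zhao et~al.(2025)]{ZXZZ25} P.~Zhao, Y.-F. Xie, L.~Zhang, and Z.-H. Zhou. Efficient methods for non-stationary online learning. \emph{JMLR}, 26, 2025. Earlier version in NeurIPS, 2022.
\bibitem[Zinkevich(2003)]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:orig}}\label{app:cor}
Write $B=HD^2$, $L=L_r^s$ and $M=L_1^s$, so that $L\le M\le s$.

\paragraph{Part (i).} Let $\lambda=\ln(1+4M/C)$ and $\mu=\ln(1+C/8)$. Then
\[
\ln(2+M)\le\ln2+\lambda+\mu,\qquad \tilde c\ge3\lambda+3.7.
\]
If $L=0$, then $\tilde v=1$ and the bound in (i) is at least $2C+13+9\lambda+18B$. Since $\mu\le C/8$, the bound in Theorem~\ref{thm:main} is $8\Gamma\le C+12+8\lambda+16B$, which is smaller.

If $L>0$, then $\tilde v\ge2$ and the bound in (i) is at least
\begin{equation}\label{eqn:target}
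2C+18+13\lambda+36B+\sqrt{(59+48\lambda+32B)L}.
\end{equation}
From $(2+\sqrt L)^2\le3(2+L)\le3(2+M)$ and $\frac12\ln24\le1.6$, we get
\[
\Gamma\le2B+1.6+\tfrac32(\lambda+\mu).
\]
The inequality $1+\frac C8\le\frac32(1+\frac C{12})$ gives $12\mu\le5+C$, and so
\[
8\Gamma\le C+18+12\lambda+16B.
\]
The inequality $1+\frac C8\le(1+\frac{4L}C)(1+\frac{C^2}{32L})$ gives $\mu\le\lambda+\frac{C^2}{32L}$, and so
\[
4\sqrt{\Gamma L}\le\sqrt{(26+48\lambda+32B)L+\tfrac34C^2}\le C+\sqrt{(26+48\lambda+32B)L}.
\]
The sum of the last two bounds is at most (\ref{eqn:target}).

\paragraph{Part (ii).} If $r=s$, the regret is at most $1$, which is below the stated bound. Otherwise $s\ge2$ and $\lceil\log_2(s-r+2)\rceil\ge2$. With $c=3\ln(4s^2)$, we have $\Gamma\le2B+2\ln(2+s)\le2B+c/3$. Hence $8\Gamma\le2(\frac32c+18B)$ and $16\Gamma\le2(8c+16B)$, so that $8\Gamma+4\sqrt{\Gamma L}\le U(c,2)$. \qed

\section{Unknown Smoothness Constant}\label{app:H}
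Let each expert replace $H$ in (\ref{eqn:ogd}) by its own estimate
\[
h_t=\max_{u\le t}\frac{\|\nabla f_u(\x_u)\|^2}{4f_u(\x_u)},
\]
where $u$ ranges over its active rounds and $0/0=0$. If $h_t=0$, the expert does not move. The estimates are nondecreasing, and $h_t\le H$ by (\ref{eqn:self}).

Inequality (\ref{eqn:step}) now holds with $h_t$ in place of $H$. For $h_t>0$ the derivation is unchanged, and for $h_t=0$ the gradient vanishes, so $f_t(\x_t)\le f_t(\w)$. Summation by parts gives
\[
\sum_{t=r}^sh_t(d_t-d_{t+1})\le h_rd_r+\sum_{t=r+1}^s(h_t-h_{t-1})d_t\le h_sD^2\le HD^2,
\]
so the conclusion of Lemma~\ref{lem:ogd} still holds. The other proofs use the experts' update rule only through that lemma. Therefore Theorem~\ref{thm:main} and Corollary~\ref{cor:orig} hold unchanged for this variant, which takes none of $H$, $D$ and $T$ as input.

\end{document}
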